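\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ConvEdge}{ConvEdge}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\DS}{\textsc{DualSearch}}

\title{A Slicing Proof for Multi-dimensional Parametric Mincuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lim, Jung and Kohli that
their algorithm \DS{} computes the characteristic set of a Lagrangian dual, with
one oracle call per minimizer and one per vertex. The proof rests on a single
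identity: a bounded slice of a polyhedron is the convex hull of the points where
edges meet the slicing hyperplane. A one-paragraph induction proves the identity,
which then justifies both the update rule and the stopping rule of the algorithm.
Vertices and edges are treated together, and degenerate cuts need no separate
argument. We also state the uniqueness condition that the original theorem leaves
implicit, show that it is necessary, and describe the output when it fails.
\end{abstract}

\section{Introduction}

Maximum a Posteriori (MAP) inference in a Markov random field asks for a labelling
of least energy. For submodular pairwise energies on binary variables, one minimum
cut gives the answer. Often, however, some statistics of the desired labelling are
known in advance, such as the area and perimeter of an object in an image, and
imposing them makes the problem NP-hard in general.

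Lagrangian relaxation still solves many such instances exactly. Any labelling that
minimizes the Lagrangian for some multipliers has least energy among the labellings
with the same statistics. Lim, Jung and Kohli~\cite{LJK} call the collection of
these labellings the \emph{characteristic set}, and compute it by an algorithm
named \DS. The algorithm stores the vertices and edges of a polyhedron that
approximates the dual function from above. It tests each vertex with an oracle, and
cuts the polyhedron whenever a test fails.

Two things must be verified: that the stored graph remains correct after a cut, and
that testing vertices is enough. The first takes up most of the proof
in~\cite{LJK}. It is divided into two lemmas and four inclusions, each established
by a case analysis of convex combinations. The second is a further argument, which
uses Minkowski's theorem that a polytope is the convex hull of its vertices.

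\subsection{Our contribution}

We derive both from one statement about slices (Lemma~\ref{lem:slice}). Applied to
the cutting hyperplane, it identifies the whole new face at once, and the update
rule can be read off from the definition of a face. Applied to a translate of the
hyperplane of any labelling, it shows that a labelling which improves the
approximation somewhere improves it at a vertex. We use no lemma of~\cite{LJK}, no
vertex enumeration theorem and no linear programming duality. Minkowski's theorem
is not needed either.

The statement requires one clarification. Theorem~1 of~\cite{LJK} is printed
without hypotheses, but that paper identifies the members of the characteristic set
with the facets of the dual over the search region, and its proof relies on this.
Without the identification the printed equality is false
(Section~\ref{sec:ties}). We prove a statement valid for every instance and every
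oracle. Under the identification, it gives Theorems~1 and~2 of~\cite{LJK} exactly.

\subsection{Related work}

Querying the vertices of an outer approximation is an old method. It was used by
Eisner and Severance~\cite{ES} for one parameter and by Fern\'andez-Baca and
Srinivasan~\cite{FS} for two. It is closely related to polytope
probing~\cite{DEY,EFKP} and to Benson's algorithm~\cite{Benson}; see~\cite{survey}
for the history.

The shortest analyses of this method that we know are those of
Csirmaz~\cite[Theorem~5]{Csirmaz} and Nemesch et al.~\cite[Theorem~1]{NRTW}. Both
stop by Minkowski's theorem, and both take the exact vertex list of each
approximation as given. Csirmaz describes an update separately and refers elsewhere
for the correctness of its edge test, while Nemesch et al.\ recompute the vertices
after each cut. To apply either analysis to \DS, one must still prove its vertex
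update and its edge update, including cuts through old vertices. Our saving is in
this complete proof: one induction supplies those steps and also takes the place of
Minkowski's theorem. The count of oracle calls is the usual one,
as in~\cite{EFKP,LJK,Csirmaz}.

The content of Lemma~\ref{lem:slice} is classical. That the vertices of a slice lie
on edges underlies the double description method~\cite{MRTT} and on-line vertex
enumeration~\cite{CHJ}, and Dubins~\cite{Dubins} proved a version for general
convex sets. Our induction adapts the textbook proof of Minkowski's theorem by
chords~\cite[Section~II.3]{Barvinok}. We draw the chord inside the slicing
hyperplane, so that the induction ends at edges that are not contained in it.

\section{Setup and preliminaries}

\subsection{Energy minimization with constraints}

Let $f:\{0,1\}^n\to\R$ be an energy and let $H:\{0,1\}^n\to\R^m$ be a vector of
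statistics. The Lagrangian and its dual function are
\[
 L(x,\lambda)=f(x)+\lambda^TH(x),\qquad
 g(\lambda)=\min_{x\in\{0,1\}^n}L(x,\lambda).
\]
A constraint $H(x)=b$ would add the term $-\lambda^Tb$. This does not affect the
minimizers, so we omit it.

\begin{definition}[Characteristic set~\cite{LJK}]
$\chi_g=\bigcup_{\lambda\in\R^m}\argmin_x L(x,\lambda)$.
\end{definition}

We are given a nonempty bounded box $S=\prod_{i=1}^m[N_i,M_i]$ and an oracle $\cO$
that returns some minimizer of $L(\cdot,\lambda)$ for each $\lambda\in S$. The
identification of $\chi_g$ with facets in~\cite[Section~3.1]{LJK} is the following
condition. We assume it only where we say so.
\begin{equation}\tag{U}\label{eq:U}
 \text{Each $x\in\chi_g$ is the only minimizer of $L(\cdot,\lambda)$ for some
 $\lambda\in S$.}
\end{equation}

\subsection{Slices of polyhedra}

A \emph{polyhedron} $Q$ is the solution set of finitely many linear inequalities. A
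\emph{face} is a nonempty set obtained by turning some of them, possibly none, into
equations. Faces do not depend on the chosen inequalities, and a face of a face is
a face~\cite[Section~8.3]{Schrijver}. Faces of dimension $0$, $1$ and $\dim Q-1$
are \emph{vertices}, \emph{edges} and \emph{facets}. (The definition by convex
combinations in~\cite{LJK} is the standard equivalent one.) The \emph{skeleton} of
$Q$ consists of its vertices and edges. We recall one more elementary
fact~\cite[Section~8.4]{Schrijver}.

\begin{fact}\label{fact:facet}
Inside its affine hull, a nonempty polyhedron $Q$ is defined by finitely many
inequalities, each of which is tight exactly on the affine hull of a
facet.\footnote{Take a minimal system defining $Q$ in $\aff Q$. For each
inequality, join a relative interior point of $Q$ to a point of $\aff Q$ that
violates this inequality alone. The segment contains a point where this inequality
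is tight and all others are strict, so the corresponding face has dimension
$\dim Q-1$.}
\end{fact}

For a hyperplane $P$, let $W(Q,P)$ be the set of points at which $P$ meets an edge
of $Q$ that is not contained in $P$.

\begin{lemma}\label{lem:slice}
If $Q\not\subseteq P$ and $Q\cap P$ is bounded, then $Q\cap P=\conv W(Q,P)$.
\end{lemma}

\begin{proof}
The inclusion $\supseteq$ is clear. Let $p\in Q\cap P$, so that $d=\dim Q\ge1$, and
use induction on $d$. If $d=1$, then $Q$ is itself an edge and $p\in W(Q,P)$. If
$d\ge2$, the affine space $A=P\cap\aff Q$ has dimension $d-1\ge1$, so it contains a
line $\ell$ through $p$. This line meets $Q$ in a bounded segment $[q_1,q_2]$,
possibly a single point. At each end $q_i$, some inequality from
Fact~\ref{fact:facet} is tight and is violated further along $\ell$. Thus $q_i$
lies in a facet $Q_i$ with $\ell\not\subseteq\aff Q_i$. We have
$Q_i\not\subseteq P$, since otherwise $\aff Q_i$, which has dimension $d-1$, would
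equal $A$ and contain $\ell$. By induction,
$q_i\in\conv W(Q_i,P)\subseteq\conv W(Q,P)$ for $i=1,2$, and $p\in[q_1,q_2]$.
\end{proof}

\section{Computing the Characteristic Set}

\subsection{Algorithm description}

We now recall \DS{} from~\cite{LJK}. Points of $\R^{m+1}$ are written
$v=(\lambda_v,z_v)$, and the last coordinate is vertical. A labelling $x$ gives the
hyperplane $P_x=\{(\lambda,z):z=L(x,\lambda)\}$. For a nonvertical hyperplane $P$,
we write $P^{\le}$ for the set of points on or below $P$.

\begin{definition}[Induced dual and its polyhedron]
For nonempty $X\subseteq\{0,1\}^n$, let
\[
 g_X(\lambda)=\min_{x\in X}L(x,\lambda),\qquad
 \Gamma_X=\{(\lambda,z):\lambda\in S,\ z\le L(x,\lambda)\text{ for all }x\in X\}.
\]
For $X=\{0,1\}^n$, we denote this polyhedron by $\Gamma_g$ and its skeleton by
$(\cV_g,\cE_g)$.
\end{definition}

The set $\Gamma_X$ contains a downward ray and lies over the bounded set $S$. Hence
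Lemma~\ref{lem:slice} applies to $\Gamma_X$ and any nonvertical hyperplane. Since
$z$ is also bounded above on $\Gamma_X$, every edge is either a segment between two
vertices or a vertical ray descending from a vertex.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} \DS\quad(input: oracle $\cO$; output: $X$)\\[4pt]
\begin{tabular}{r@{\quad}p{0.88\linewidth}}
1 & $X\gets\{\cO(\lambda_0)\}$ for a corner $\lambda_0$ of $S$;\quad
    $(\cV,\cE)\gets$ the skeleton of $\Gamma_X$\\
2 & \textbf{while} $\cV$ has an unmarked vertex $v$ \textbf{do}\\
3 & \quad mark $v$;\quad $x\gets\cO(\lambda_v)$;\quad $P\gets P_x$\\
4 & \quad \textbf{if} $v$ is strictly above $P$ \textbf{then}\\
5 & \qquad $X\gets X\cup\{x\}$\\
6 & \qquad $\cV^+\gets\{u\in e\cap P: e\in\cE,\ e\not\subseteq P\}$\\
7 & \qquad delete from $\cV$ the vertices strictly above $P$\\
8 & \qquad replace each $e\in\cE$ having an endpoint strictly above $P$ by
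    $e\cap P^{\le}$\\
9 & \qquad add $\cV^+$ to $\cV$, and add $\ConvEdge(\cV^+)$ to $\cE$
\end{tabular}
\end{minipage}}
\end{center}

Here $\ConvEdge(\cV^+)$ is the set of edges of $\conv\cV^+$. The initial skeleton
is that of the box $S$ lifted to the first hyperplane, with a downward ray at each
corner. Line~8 is the exchange of $\cE^-$ for $\cE^+$ in~\cite{LJK}; an edge
reduced to a point or to nothing is dropped. Both $\cV$ and $\cE$ are sets, so
adding a vertex that is already present does not change its mark. Unmarked vertices
may be taken in any order. We call an iteration a \emph{cut} if the condition in
Line~4 holds. Otherwise $z_v\le g(\lambda_v)$, and we say that $v$ is
\emph{confirmed}.

\paragraph{Example of execution}
Let $f=0$, $H(x)=(x_1,x_2)$ and $S=[-1,1]^2$. The call at $\lambda_0=(1,1)$ returns
$00$. The calls at $(-1,1)$, $(1,-1)$ and $(-1,-1)$ then return $10$, $01$ and
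$11$, and each makes a cut. The second cut passes through the old vertex
$(-1,-1,-1)$, and the third passes through $(0,0,0)$. So degenerate cuts occur even
in this instance, which satisfies~\eqref{eq:U}. The nine remaining vertices lie
over $\{-1,0,1\}^2$ and are all confirmed, for a total of $4+9$ calls.

\subsection{Correctness of the algorithm}

The results below hold for every oracle and every order of the vertices. Their
proofs are in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:skeleton}
After every iteration, $(\cV,\cE)$ is the skeleton of $\Gamma_X$.
\end{lemma}

When the algorithm stops, it has therefore tested every vertex of $\Gamma_X$. A
second use of Lemma~\ref{lem:slice} shows that this suffices.

\begin{theorem}\label{thm:main}
\DS{} terminates with a set $X\subseteq\chi_g$ such that $g_X=g$ on $S$.
Under~\eqref{eq:U}, $X=\chi_g$.
\end{theorem}

In particular, $\Gamma_X=\Gamma_g$ at the end, and Lemma~\ref{lem:skeleton} gives
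the following.

\begin{corollary}\label{cor:skeleton}
The final graph $(\cV,\cE)$ equals $(\cV_g,\cE_g)$.
\end{corollary}

We turn to the query complexity.

\begin{theorem}\label{thm:calls}
\DS{} makes exactly $|\cV_g|+|X|$ oracle calls. This is at most
$|\cV_g|+|\chi_g|$, with equality under~\eqref{eq:U}.
\end{theorem}

Each vertex of $\Gamma_g=\Gamma_X$ is determined by $m+1$ of the $|X|+2m$ defining
inequalities, taken as equations. For fixed $m$, the number of calls is thus
$O(|\chi_g|^{m+1})$.

\section{Instances without uniqueness}\label{sec:ties}

The equality $X=\chi_g$ can fail because of ties or because the box is too small.
Take $m=1$ and $S=[-1,1]$. If $f=0$ and $H(x)=x_1+x_2$, the output is $\{00,11\}$,
although all four labellings are minimizers at $\lambda=0$. If $n=1$, $f(x)=2x$ and
$H(x)=x$, the output is $\{0\}$, although $1$ is a minimizer for $\lambda\le-2$.

In fact, \emph{$X=\chi_g$ holds for every oracle if and only if~\eqref{eq:U}
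holds}. One direction is Theorem~\ref{thm:main}. Conversely, if $y\in\chi_g$ is
nowhere in $S$ the only minimizer, then some oracle never returns $y$. So no weaker
hypothesis on the instance gives the original conclusion.

Without~\eqref{eq:U}, Theorem~\ref{thm:main} still provides a minimizer for every
$\lambda\in S$. Its proof also locates the tied minimizers.

\begin{corollary}\label{cor:ties}
If $y$ minimizes $L(\cdot,\lambda)$ for some $\lambda\in S$, then $y$ minimizes
$L(\cdot,\lambda_v)$ for some confirmed vertex $v$.
\end{corollary}

Suppose, then, that the oracle reports all minimizers and that any one of them is
used in Line~3. The union of its answers is the set of all labellings that are
minimizers somewhere in $S$. Since $\chi_g$ is finite, this union is $\chi_g$ for
$S=[-M,M]^m$ with $M$ large enough, whatever the ties.

\section{Conclusions}

The update rule and the stopping rule of \DS{} both follow from the description of a
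slice by the edges that meet it. The proofs use only that there are finitely many
labellings and that $S$ is a bounded polyhedron. They therefore apply unchanged to
the other combinatorial problems considered in~\cite{LJK}, on any such region where
an oracle is available.

\appendix
\section*{Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:skeleton}}

\begin{proof}
The claim holds initially, and only cuts change $X$ or the graph. Suppose that
$(\cV,\cE)$ is the skeleton of $\Gamma=\Gamma_X$ before a cut by $P$, and let
$F=\Gamma\cap P$. Lemma~\ref{lem:slice} gives $F=\conv\cV^+$. Each point of $\cV^+$
is the intersection of $P$ with a face of $\Gamma$, so it is a vertex of $F$. Hence
the skeleton of $F$ is $(\cV^+,\ConvEdge(\cV^+))$, which is what Line~9 adds.

The new polyhedron $\Gamma\cap P^{\le}$ has one more inequality than $\Gamma$.
According as this inequality is made an equation or not, we obtain its faces as the
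faces of $F$ and the nonempty sets $C\cap P^{\le}$ with $C$ a face of $\Gamma$. If
$C$ has no point strictly below $P$, then $C\cap P^{\le}=C\cap P$ is again a face
of $F$. If $C$ has such a point, then $C\cap P^{\le}$ contains a neighbourhood of
that point in $C$, so it has the same dimension as $C$.

The new skeleton therefore consists of the skeleton of $F$ and the sets
$C\cap P^{\le}$, where $C$ is an old vertex or edge with a point strictly below
$P$. Lines~7 and~8 leave exactly these sets, together with the old vertices and
edges contained in $P$, which belong to the skeleton of $F$ anyway.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ties}}

\begin{proof}
Every member of $X$ is an oracle answer, so $X\subseteq\chi_g$. A cut adds a new
labelling, since $v\in\Gamma_X$ is on or below the hyperplanes of all old ones.
Hence there are finitely many cuts, finitely many vertices are created, and the
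algorithm terminates. A vertex that causes a cut is deleted, so every vertex of the
final $\Gamma_X$ is confirmed, by Lemma~\ref{lem:skeleton}.

Take any labelling $y$ and any $\lambda\in S$. Translate $P_y$ vertically until it
passes through $(\lambda,g_X(\lambda))\in\Gamma_X$. The resulting slice is
nonempty, so by Lemma~\ref{lem:slice} the translate meets an edge. This edge is a
segment or a downward ray, so it has an endpoint $v$ on or above the translate.
Since $v$ is confirmed,
\begin{equation}\label{eq:gap}
 g_X(\lambda)-L(y,\lambda)\;\le\;z_v-L(y,\lambda_v)\;\le\;
 g(\lambda_v)-L(y,\lambda_v)\;\le\;0 .
\end{equation}
As $y$ is arbitrary, $g_X\le g$ on $S$, and $g_X\ge g$ by definition. Thus $X$
contains a minimizer for every $\lambda\in S$. Under~\eqref{eq:U}, it therefore
contains all of $\chi_g$.

For the corollary, let $y$ be a minimizer at $\lambda$. The left side
of~\eqref{eq:gap} is then $0$, so $L(y,\lambda_v)=g(\lambda_v)$.
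\end{proof}

\subsection{Proof of Theorem~\ref{thm:calls}}

\begin{proof}
The initial call and the cuts each add one labelling, so they account for $|X|$
calls. Every other call confirms a vertex. A confirmed vertex is on or below every
$P_y$, so it is never deleted and never tested again. Conversely, every final
vertex is confirmed. By Corollary~\ref{cor:skeleton}, there are exactly $|\cV_g|$
such calls. The remaining claims follow from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
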